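# A Short Proof of the Kernel Characterization of Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Fukumizu, Bach and Jordan on which kernel dimensionality reduction rests. The theorem states that discarding part of an explanatory variable can only increase the conditional covariance operator of the response, and that the operator is unchanged exactly when the discarded part is conditionally independent of the response. We obtain the inequality from the normal equation of least squares. For the case of equality, we use the failure of conditional independence itself to reweight the underlying probability, and we compare the laws of the response before and after. The proof holds on arbitrary measurable spaces. It needs no operator square roots, regular conditional distributions, separability, or density theorem for the reproducing kernel Hilbert space. One further proposition yields the later version of the theorem, which has weaker assumptions.

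## 1. Introduction

Supervised learning often raises the question of whether part of the input can be dropped without loss. If the explanatory variable is $X=(Z,W)$ and the response is $Y$, the question is whether $Y$ and $W$ are conditionally independent given $Z$. Fukumizu, Bach and Jordan (2003, Theorem 7) answered it in terms of two operators on a reproducing kernel Hilbert space (RKHS). They showed that $\Sigma_{YY|Z}\ge\Sigma_{YY|X}$, with equality precisely under conditional independence. This characterization underlies kernel dimensionality reduction and related methods of variable selection (Chen et al., 2017).

The existing proofs have two parts. The first identifies the operator with an expected conditional variance. The original paper does this through three preliminary results and the factorization theorem of Baker (1973), and recent work still relies on that chain (Tang and Li, 2026). Fukumizu et al. (2009) weaken the assumptions, using Baker's theorem and two approximation arguments. Klebanov et al. (2020, 2021) develop the interpretation of these operators through orthogonal projections in $L^2$.

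The second part passes from equality of conditional means, for all functions in the RKHS, to conditional independence. Both papers of Fukumizu et al. apply the injectivity of the kernel mean map to the conditional laws of $Y$. For this, the conditional laws must exist as measures, and one null set must serve for every function in the space. Later treatments accordingly assume regular conditional distributions (Park and Muandet, 2020) and a separable RKHS as well (Huang et al., 2020). These assumptions can be avoided by combining a density theorem (Fukumizu et al., 2009, Proposition 5) with an approximation argument (Yin and Li, 2011, Theorem 2.1).

In this paper we reduce the first part to a few lines and replace the second by one identity. The first part is a compressed form of known ideas. Factoring covariance operators through $L^2$ is standard (see, e.g., Mollenhauer and Koltai, 2020). The normal equation, which we rederive, appears in Fukumizu et al. (2003, Theorem 2) and Klebanov et al. (2020, Theorem 4.1 and Proposition 4.2).

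For the second part, the closest precedent is the proof of the density theorem just cited, which builds two probability measures from a function orthogonal to the RKHS. Szabó and Sriperumbudur (2018) use related signed measures for marginal independence. Our contribution is a particular choice of perturbation, a difference of two conditional probabilities, which leads directly to the conclusion. We have not seen this choice in earlier work.

Section 2 gives the definitions and the result. Section 3 outlines the argument and compares it with earlier ones. Section 4 treats the weaker assumptions, and Section 5 concludes. The formal statements and complete proofs are in the Appendix, with the main theorem in Appendix A.2.

## 2. The kernel characterization

All random variables are defined on one probability space with measure $P$, and all Hilbert spaces are real. Let $Z$, $W$ and $Y$ take values in measurable spaces $\Omega_Z$, $\Omega_W$ and $\Omega_Y$. These carry RKHS $\mathcal H_Z$, $\mathcal H_W$ and $\mathcal H_Y$, with bounded measurable kernels $k_Z$, $k_W$ and $k_Y$. For $X=(Z,W)$ we use $\mathcal H_X=\mathcal H_Z\otimes\mathcal H_W$, whose kernel is $k_X=k_Zk_W$.

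For two of these variables, $S$ and $T$, the *cross-covariance operator* $\Sigma_{ST}:\mathcal H_T\to\mathcal H_S$ is determined by

$$\langle g,\Sigma_{ST}f\rangle=\operatorname{Cov}\big(g(S),f(T)\big).\tag{1}$$

The *conditional covariance operator* is

$$\Sigma_{YY|T}=\Sigma_{YY}-\Sigma_{YT}\Sigma_{TT}^{-1}\Sigma_{TY}.\tag{2}$$

Here $\Sigma_{TT}^{-1}$ is a right inverse, so the last term maps $g$ to $\Sigma_{YT}h$, where $h$ solves the *normal equation*

$$\Sigma_{TT}h=\Sigma_{TY}g.\tag{3}$$

The original theorem makes the following assumption.

**(A)** For each $T\in\{Z,X\}$ and $g\in\mathcal H_Y$, there is $u\in\mathcal H_T$ with $E[g(Y)\mid T]=u(T)$ almost surely.

Our proof shows that under (A), Eq. (3) has a solution and the choice of solution does not affect Eq. (2).

The space $\mathcal H_Y$ is *probability-determining*, or *characteristic*, if two probability measures on $\Omega_Y$ coincide whenever they give the same integral to every $g\in\mathcal H_Y$. The theorem says that (A) implies

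$$\Sigma_{YY|Z}\ge\Sigma_{YY|X},\tag{4}$$

and that, when $\mathcal H_Y$ is also probability-determining,

$$\Sigma_{YY|Z}=\Sigma_{YY|X}\quad\Longleftrightarrow\quad Y\perp\!\!\!\perp W\mid Z.\tag{5}$$

## 3. Projection and reweighting

This section describes the two ideas in the proof and the steps that they replace.

### 3.1 Conditional covariance operators and least squares

A finite-dimensional analogy is useful. For centered data matrices $A$ and $B$,

$$B^\top B-B^\top A(A^\top A)^{-1}A^\top B=B^\top(I-H)B,$$

where $H$ projects onto the column space of $A$. In our setting the data matrix becomes the map $J_Tf=f(T)-E[f(T)]$ into $L^2(P)$. Under (A), the conditional expectation $\Pi_T=E[\,\cdot\mid T]$ takes the place of $H$. Subtracting the formulas for $Z$ and $X$ gives

$$\Sigma_{YY|Z}-\Sigma_{YY|X}=J_Y^*DJ_Y,\qquad D=\Pi_X-\Pi_Z.\tag{6}$$

Since $D$ is an orthogonal projection, Eq. (4) follows.

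### 3.2 Reweighting and conditional independence

The failure of conditional independence for an event $\{Y\in C\}$ is measured by

$$\xi=P(Y\in C\mid X)-P(Y\in C\mid Z).$$

This variable has mean zero and is at least $-1$, so $1+\xi$ is already a probability density. Reweighting $P$ by this density raises the probability of $\{Y\in C\}$ by exactly $E[\xi^2]$. If the operator in Eq. (6) vanishes, however, the reweighting leaves $E[g(Y)]$ unchanged for every $g\in\mathcal H_Y$. For a probability-determining space, these two facts force $\xi=0$.

### 3.3 Comparison with earlier proofs

Table 1 lists the ingredients of each proof.

| Task | Fukumizu et al. (2003) | Fukumizu et al. (2009) | This paper |
|---|---|---|---|
| Identify the operator | Baker's theorem, Theorem 2, Corollary 3, Proposition 5 | Baker's theorem, Propositions 2 and 3 | Normal equation (polar decomposition for the 2009 version) |
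| Compute the difference | Conditional law of total variance | Conditional law of total variance | Subtract two projections |
| Deduce conditional independence | Compare conditional laws at almost every point | Compare conditional laws at almost every point | Compare two unconditional laws |

Table 1: Ingredients of the three proofs.

The last step takes one sentence in the earlier papers, but that sentence exchanges "for every $g$" with "almost surely." The usual justification constructs regular conditional distributions, chooses a countable dense subset of $\mathcal H_Y$, discards a union of null sets, and extends by continuity. This works for Euclidean responses and Gaussian kernels, but it uses structure that is not among the hypotheses of the theorem.

In the stated generality, the shortest route we know from published arguments is the density route of Section 1. It takes a hypothetical function orthogonal to $\mathcal H_Y+\mathbb R$, builds two normalized measures from it, and concludes that $\mathcal H_Y+\mathbb R$ is dense in $L^2(P_Y)$. It then approximates indicator functions and passes to the limit. Reweighting replaces all of this by one explicit measure and two substitutions into Eq. (12) below.

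## 4. Extension to weaker assumptions

Assumption (A) is restrictive. For Gaussian kernels it can fail even when $X$ and $Y$ are independent (see Klebanov et al., 2020). Fukumizu et al. (2009) therefore use a definition with no inverse:

$$\Sigma_{YY|T}=\Sigma_{YY}-\Sigma_{YY}^{1/2}V_{YT}V_{YT}^*\Sigma_{YY}^{1/2}.\tag{7}$$

Here $V_{YT}$ is the correlation operator of Baker (1973). Writing $N_T$ for the projection onto the closure of the range of $\Sigma_{TT}$, it is the bounded operator that satisfies

$$\Sigma_{YT}=\Sigma_{YY}^{1/2}V_{YT}\Sigma_{TT}^{1/2},\qquad V_{YT}=N_YV_{YT}N_T.\tag{8}$$

In Appendix A.3, a polar decomposition identifies the operator in Eq. (7), and the rest of the proof applies unchanged. This recovers Theorem 4 of Fukumizu et al. (2009). We need only that the regression functions lie in the $L^2$ closure of $\mathcal H_T+\mathbb R$, which is Assumption B\* of Klebanov et al. (2020).

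## 5. Conclusion

We have derived the kernel characterization of conditional independence from two elementary facts. The difference of two nested conditional expectations is an orthogonal projection, and one plus the difference of two conditional probabilities of the same event is a probability density.

The reweighting step does not use the Hilbert space structure of $\mathcal H_Y$. It therefore applies to any family of bounded measurable functions that determines probability measures, including the Fourier and slicing families used elsewhere in dimensionality reduction (Yin and Li, 2011).

## Appendix A. Statements and proofs

### A.1 Covariance operators and conditional expectations

Every $f\in\mathcal H_T$ is measurable, being a pointwise limit of a sequence of linear combinations of kernel sections. It also satisfies $|f(t)|\le\|f\|\,k_T(t,t)^{1/2}$. Hence

$$J_T:\mathcal H_T\to L^2(P),\qquad J_Tf=f(T)-E[f(T)],$$

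is a bounded operator, and Eq. (1) says exactly that

$$\Sigma_{ST}=J_S^*J_T.$$

The conditional expectation $\Pi_T=E[\,\cdot\mid T]$ is the orthogonal projection of $L^2(P)$ onto its $\sigma(T)$-measurable elements. Since $\sigma(Z)\subset\sigma(X)$, the difference $D=\Pi_X-\Pi_Z$ is also an orthogonal projection. It maps constants to zero.

Let $\chi_C$ denote the indicator of $C$. As in the original proof, we use $Y\perp\!\!\!\perp W\mid Z$ in its standard form, $P(Y\in C\mid X)=P(Y\in C\mid Z)$ almost surely for each $C$. In our notation this reads

$$D[\chi_C(Y)]=0\quad\text{for every measurable }C\subset\Omega_Y.\tag{9}$$

(This form and the product form are equivalent. Both say that $\chi_C(Y)-\Pi_Z[\chi_C(Y)]$ integrates to zero over all events $\{Z\in A,\,W\in B\}$, and these events form a $\pi$-system generating $\sigma(X)$.)

### A.2 The main theorem

The original statement asks for continuous bounded kernels. We use only boundedness and measurability.

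**Theorem 1 (Fukumizu, Bach and Jordan, 2003, Theorem 7)** *Let $\mathcal H_Z$, $\mathcal H_W$ and $\mathcal H_Y$ be RKHS with bounded measurable kernels on arbitrary measurable spaces, and let $Z$, $W$ and $Y$ be random variables with values in those spaces. Put $X=(Z,W)$ and $\mathcal H_X=\mathcal H_Z\otimes\mathcal H_W$, and assume (A). Then $\Sigma_{YY|Z}\ge\Sigma_{YY|X}$ as self-adjoint operators. If $\mathcal H_Y$ is probability-determining, equality holds if and only if $Y\perp\!\!\!\perp W\mid Z$.*

**Proof** *Step 1: projection.* Fix $T\in\{Z,X\}$ and $g\in\mathcal H_Y$, and take $u$ from (A). Since $u(T)$ and $g(Y)$ have the same mean, $J_Tu=\Pi_TJ_Yg$. Taking adjoints in $J_T=\Pi_TJ_T$ gives $J_T^*=J_T^*\Pi_T$, so

$$\Sigma_{TY}g=J_T^*\Pi_TJ_Yg=J_T^*J_Tu=\Sigma_{TT}u.$$

Thus $u$ solves Eq. (3). Any solution $h$ satisfies $\|J_T(h-u)\|^2=\langle h-u,\Sigma_{TT}(h-u)\rangle=0$, and hence $\Sigma_{YT}h=J_Y^*J_Tu=J_Y^*\Pi_TJ_Yg$. Therefore

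$$\Sigma_{YY|T}=J_Y^*(I-\Pi_T)J_Y.\tag{10}$$

Subtracting gives $\Sigma_{YY|Z}-\Sigma_{YY|X}=(DJ_Y)^*(DJ_Y)\ge0$, with equality if and only if

$$D[g(Y)]=0\quad\text{for every }g\in\mathcal H_Y.\tag{11}$$

*Step 2: reweighting.* Eq. (9) implies Eq. (11), because a bounded measurable function is a uniform limit of simple functions.

Conversely, assume Eq. (11). Fix a measurable $C$ and put $\xi=D[\chi_C(Y)]$. As a difference of two conditional probabilities of one event, $\xi$ has mean zero and satisfies $\xi\ge-1$ almost surely. So $dQ=(1+\xi)\,dP$ defines a probability measure. Since $\xi=D\xi$ and $D=D^*$, every bounded measurable $\varphi$ satisfies

$$E_Q[\varphi(Y)]-E_P[\varphi(Y)]=\langle\xi,\varphi(Y)\rangle_{L^2(P)}=\langle\xi,D[\varphi(Y)]\rangle_{L^2(P)}.\tag{12}$$

For $\varphi\in\mathcal H_Y$ the right side is zero. As $\mathcal H_Y$ is probability-determining, $Y$ has the same law under $Q$ as under $P$. Taking $\varphi=\chi_C$ in Eq. (12) now gives $0=\|\xi\|^2$, which is Eq. (9). ■

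### A.3 The theorem under weaker assumptions

This subsection is not needed for Theorem 1. Let $X$ now be any random variable and $Z$ any measurable function of $X$. Let $\mathcal H_X$, $\mathcal H_Z$ and $\mathcal H_Y$ have measurable kernels with $E[k_T(T,T)]<\infty$, so that each $J_T$ is still bounded. Write $M_T$ for the closure of the range of $J_T$, and $R_T$ for the orthogonal projection of $L^2(P)$ onto $M_T$.

**Proposition 2** *There is exactly one bounded operator $V_{YT}$ satisfying Eq. (8), and the operator in Eq. (7) equals $J_Y^*(I-R_T)J_Y$.*

**Proof** The operators $\Sigma_{TT}$ and $\Sigma_{TT}^{1/2}$ have the same null space, so the range of $\Sigma_{TT}^{1/2}$ is dense in that of $N_T$. The same holds for $Y$, and uniqueness follows.

Since $\|\Sigma_{TT}^{1/2}f\|=\|J_Tf\|$, the rule $\Sigma_{TT}^{1/2}f\mapsto J_Tf$ extends to an isometry from the range of $N_T$ onto $M_T$. Extend it by zero on the orthogonal complement, and call the result $U_T$. Then

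$$J_T=U_T\Sigma_{TT}^{1/2},\qquad U_T=U_TN_T,\qquad U_TU_T^*=R_T.$$

Define $U_Y$ in the same way. The first two identities show that $V_{YT}=U_Y^*U_T$ satisfies Eq. (8). Hence $\Sigma_{YY}^{1/2}V_{YT}=J_Y^*U_T$, and Eq. (7) becomes $J_Y^*J_Y-J_Y^*R_TJ_Y$. ■

**Theorem 3** *Define the conditional covariance operators by Eq. (7).*

*(i) If $M_Z\subset M_X$, then $\Sigma_{YY|Z}\ge\Sigma_{YY|X}$.*

*(ii) The same inequality holds if $\Pi_TJ_Yg\in M_T$ for all $g\in\mathcal H_Y$ and $T\in\{Z,X\}$. In that case, if $k_Y$ is bounded and $\mathcal H_Y$ is probability-determining, equality holds if and only if $Y\perp\!\!\!\perp X\mid Z$.*

**Proof** In case (i) we have $R_Z\le R_X$, and Proposition 2 gives the claim.

In case (ii), the elements of $M_T$ are $\sigma(T)$-measurable, so $R_TJ_Y=R_T\Pi_TJ_Y=\Pi_TJ_Y$. Proposition 2 then gives Eq. (10). The relation $Y\perp\!\!\!\perp X\mid Z$ is Eq. (9), so the proof of Theorem 1 applies unchanged from Eq. (10) onward. ■

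Theorem 4 of Fukumizu et al. (2009) is the case $Z=B^\top X$ for a matrix $B$ with orthonormal columns. Its first hypothesis is an inclusion of the $L^2$ closures of the two spaces, which gives $M_Z\subset M_X$ after centering. Its second is that $\mathcal H_T+\mathbb R$ is dense in $L^2(P_T)$ for $T\in\{Z,X\}$. Then $M_T$ contains every centered square-integrable function of $T$, so (ii) applies.
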